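# Missing Antipodes: A Short Proof of the Guarantees for Coresets over Multiple Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Chai, Tang, Liu and Li select a coreset of a join by splitting the join into groups and giving each group one representative. Their main result is that the resulting objective bounds the gradient error, is NP-hard to optimize, and is submodular. The bound and the submodularity follow from short calculations. The hardness is obtained by citing the hardness of $K$-medoids, which is needed for Euclidean distances.

This note proves all three statements directly. Hardness now takes one paragraph from Vertex Cover: each edge becomes a copy of the signed unit vectors with two vectors deleted. The same idea shows that the greedy ratio $1-1/e$ is optimal even with two features, unless P = NP.

## 1 INTRODUCTION

A *coreset* is a small weighted set of tuples whose gradient stands in for that of the full training table. When the table is a join, Wang et al. [1] avoid materializing it by working with *groups*. Each group pays, per tuple, the distance from its representative to its **farthest** member. Choosing the best $K$ representatives is their GGEM problem.

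**Example 1.** *[Two groups encode a path.] Take the path $1-2-3$ and form one group of feature vectors per edge:*

$$G_{12}=\{\mathbf e_1,\mathbf e_2,\mathbf e_3,-\mathbf e_3\},\qquad G_{23}=\{\mathbf e_1,\mathbf e_2,\mathbf e_3,-\mathbf e_1\}.$$

*The vector $\mathbf e_2$ is within $\sqrt2$ of every tuple, because $-\mathbf e_2$ is missing from both groups. Every other candidate has its antipode, at distance $2$, in some group. So the best single representative is $\mathbf e_2$, and $\{2\}$ is the minimum vertex cover.*

**Key Idea.** On the unit sphere, farthest distance is a membership test: it equals $2$ exactly when the group contains the candidate's antipode.

**Challenges.** A reduction that passes through Euclidean $K$-medoids has two things to handle.

- **(C1)** It must realize the input instance by the pairwise distances of a point set.
- **(C2)** Every data point is also a candidate, so it must account for points that represent themselves or one another.

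**Methodology.** The membership test removes both steps. The points depend only on the number of vertices, and the edges determine only which points are deleted (**C1**). One formula, with two possible values, gives the cost of every candidate for every group, including its own (**C2**).

**Contributions.**

1. § 4 proves the main result of [1]: the error bound (Eqs. 6 and 8 there), NP-hardness (Theorem 1), and submodularity (Theorems 2 and 3, which have the same statement). The only outside result it uses is the NP-completeness of Vertex Cover.
2. § 5 computes the objective from the individual tables, recovers hardness for singleton groups, and strengthens NP-hardness to tight inapproximability in the plane.

The new simplification is the hardness proof. The other two proofs in § 4 are shorter than those in [1], but they are standard arguments of one display each, and I do not claim to improve on their known forms.

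## 2 RELATED WORK

**Coreset selection.** Mirzasoleiman, Bilmes and Leskovec [2] bound the gradient error by assigning tuples to representatives and applying the triangle inequality. Wang et al. [1] extend this to groups through a parameter-dependent assignment and two exchanges of a maximum with a minimum. Assigning whole groups from the outset makes those steps unnecessary.

**Submodularity.** The utility is a facility location function, whose submodularity is classical [3, 4]. In place of the case analysis in [1], I use the usual marginal-gain formula; see [5, Lemma 4.1].

**Hardness of medians.** The planar hardness proofs of Papadimitriou [6] and of Megiddo and Supowit [7] use geometric gadgets. General metrics admit short reductions from Dominating Set (see [8]) and from coverage problems [9], but these leave (C1) open. Cohen-Addad, Karthik and Lee [10] discuss that obstacle and embed special coverage instances by characteristic vectors, with a separate list of candidates. These covering reductions are the closest precedents for Theorem 2. The difference is that Theorem 2 stores the instance in the groups, so no clustering problem has to be proved hard first.

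**Farthest distances.** The farthest distance to a cluster underlies Hausdorff Voronoi diagrams [11]. Antipodes are a familiar device for lower bounds, for example in diameter clustering [12] and in farthest-neighbor coresets [13, § 6]. The latter uses the same chord calculation as Theorem 6. Har-Peled [14] encodes set systems by points on a circle. I know of no earlier application of these ideas to GGEM.

## 3 CORESET SELECTION FRAMEWORK

### 3.1 Gradients and Features

The joined table $T^+$ has $N$ tuples. Tuple $t$ has a feature vector $\mathbf x_t$ and a loss $l_t(\theta)$, for $\theta\in\vartheta$. Distinct tuples may share a feature vector. As in [1], each label class is treated separately, and the model is assumed to satisfy

$$\|\nabla l_t(\theta)-\nabla l_c(\theta)\|\le L\|\mathbf x_t-\mathbf x_c\|\qquad(t,c\in T^+,\ \theta\in\vartheta).\tag{1}$$

For example, let $l_t(\theta)=f(\langle\theta,\mathbf x_t\rangle)$ plus a common regularizer, with $\|\mathbf x_t\|\le\rho$ and $\|\theta\|\le\tau$. Suppose $|f'|\le A$ and $|f''|\le B$ on $[-\rho\tau,\rho\tau]$. The identity

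$$f'(a)\mathbf x-f'(b)\mathbf y=f'(a)(\mathbf x-\mathbf y)+(f'(a)-f'(b))\mathbf y$$

then gives (1) with $L=A+B\rho\tau$. This covers linear and logistic regression.

### 3.2 Groups and Their Utility

A group key partitions $T^+$ into nonempty groups $G_1,\dots,G_g$. For $c\in T^+$, put

$$d_i(c)=\max_{t\in G_i}\|\mathbf x_t-\mathbf x_c\|,\qquad s_i(c)=1-d_i(c)/D,$$

where the normalizing constant $D>0$ is at least the diameter of the feature vectors. For nonempty $C\subseteq T^+$, define the cost and the utility by

$$R(C)=\sum_i|G_i|\min_{c\in C}d_i(c),\qquad U(C)=\sum_i|G_i|\max_{c\in C}s_i(c)=N-\frac{R(C)}D.$$

Set $U(\emptyset)=0$.

**Problem (GGEM [1]).** Given $K\ge1$, maximize $U(C)$ over $C\subseteq T^+$ with $|C|\le K$. Equivalently, minimize $R(C)$ over nonempty such $C$.

## 4 ERROR BOUND, HARDNESS AND SUBMODULARITY

### 4.1 Upper Bound for All Parameters

Given a nonempty $C$, assign each group $G_i$ to a tuple $c_i\in C$ that minimizes $d_i$, breaking ties arbitrarily. Let $w_c$ be the total size of the groups assigned to $c$. These are the weights of [1, Algorithm 2].

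**Theorem 1.** *For every $\theta\in\vartheta$,*

$$\Big\|\sum_{t\in T^+}\nabla l_t(\theta)-\sum_{c\in C}w_c\nabla l_c(\theta)\Big\|\le L\,R(C).$$

*Proof.* By the triangle inequality and (1), the left side is

$$\Big\|\sum_i\sum_{t\in G_i}\big(\nabla l_t(\theta)-\nabla l_{c_i}(\theta)\big)\Big\|\le L\sum_i|G_i|\,d_i(c_i)=L\,R(C).\qquad\square$$

Replacing $d_i(c)$ throughout by $\max_{t\in G_i}\|\nabla l_t(\theta)-\nabla l_c(\theta)\|$, and $L$ by $1$, gives the fixed-parameter bound of [1] without assumption (1).

### 4.2 Hardness from Missing Antipodes

Vertex Cover asks whether a graph $(V,E)$ has a set of at most $K$ vertices that meets every edge. It is NP-complete [15], and we may assume $E\ne\emptyset$ and $K\ge1$.

**Theorem 2.** *GGEM is NP-hard, even when $T^+$ is listed explicitly and all similarities are known.*

*Proof.* Let $X=\{\pm\mathbf e_v:v\in V\}$. For each edge $uv$, create a group with one tuple for each vector in

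$$X\setminus\{-\mathbf e_u,-\mathbf e_v\}.$$

Distinct points of $X$ are at distance $2$ if antipodal and $\sqrt2$ otherwise, and each group contains at least two points. Hence, for every tuple $c$,

$$d_{uv}(c)=\begin{cases}\sqrt2&\text{if }\mathbf x_c\in\{\mathbf e_u,\mathbf e_v\},\\ 2&\text{otherwise.}\end{cases}\tag{2}$$

So $R(C)\ge\sqrt2N$, with equality exactly when $\{v:\mathbf e_v\text{ occurs in }C\}$ is a vertex cover. Every $\mathbf e_v$ occurs in the table. Therefore a vertex cover of size at most $K$ exists if and only if any optimal $C$ yields one. $\square$

**Remark.** The instance has $|E|(2|V|-2)$ tuples, with feature values in $\{0,\pm1\}$ and a common label. It is the one-to-many join of a base table of edges with a table of (edge, vector) rows. The group key is the base table's primary key, which is the default in [1], and it is not used as a feature. Since (2) takes only two values, the proof works for any strictly increasing normalization of the distances.

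### 4.3 Diminishing Returns

**Theorem 3.** *The utility $U$ is monotone and submodular.*

*Proof.* Let $m_i(C)=\max_{c\in C}s_i(c)$, with $m_i(\emptyset)=0$. Since $s_i\ge0$, each $m_i$ is nondecreasing in $C$. Thus

$$U(C\cup\{t\})-U(C)=\sum_i|G_i|\max\{0,\ s_i(t)-m_i(C)\}$$

is nonnegative and nonincreasing in $C$. $\square$

This completes the proof of the main result.

**Scope.** The separate discussion of training convergence in [1, § 5.3] is not treated here.

## 5 COMPUTATION AND ITS LIMITS

### 5.1 Evaluating the Objective without the Join

As in the dynamic program of [1], the tables $T_0,\dots,T_m$ form a tree whose root $T_0$ holds the group key. A joined tuple chooses one row from each table so that every parent–child pair of rows matches, written $r\sim r'$. Each feature belongs to one table, and $\mathbf x_c[h]$ denotes the part of $\mathbf x_c$ from $T_h$.

Fix $c$. For $r\in T_h$, working upward from the leaves and taking an empty maximum to be $-\infty$, define

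$$F(r)=\|\mathbf x_r-\mathbf x_c[h]\|^2+\sum_{h'\text{ child of }h}\ \max_{r'\in T_{h'},\ r\sim r'}F(r').$$

**Proposition 4.** *The value $d_i(c)^2$ is the maximum of $F(r)$ over the root rows carrying the key of $G_i$.*

*Proof.* Squared distances add across tables. Once $r$ is fixed, the rows in different child subtrees are chosen independently. By induction, $F(r)$ is the largest sum of squared distances over all matching extensions of $r$ to its subtree. Apply this at the root. $\square$

The same induction shows that $M(r)=\prod_{h'}\sum_{r'\in T_{h'},\,r\sim r'}M(r')$ counts these extensions, which gives the sizes $|G_i|$.

The recurrence for $F$ is that of [1, Eq. 10] with the distances squared. The unsquared version computes an upper bound on $d_i(c)$. Theorems 1 and 3 hold for that bound by the same proofs, with $D$ enlarged if needed. So does Theorem 2, because its features all lie in one table.

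### 5.2 Singleton Groups

The hardness argument in [1] concerns groups of size one. Theorem 2 does not need this case. For completeness, it follows from the standard Dominating Set reduction [8] once (C1) and (C2) are handled.

**Proposition 5.** *GGEM remains NP-hard when every group is a singleton.*

*Proof.* Dominating Set asks for at most $K$ vertices such that every other vertex has a neighbor among them. It is NP-complete [16]. Take a graph on $\{1,\dots,n\}$ with $n\ge3$ and $1\le K\le n$.

Create one tuple per vertex and one coordinate per pair $u<v$. In that coordinate, $\mathbf x_u$ is $1$, and $\mathbf x_v$ is $1$ if $uv$ is an edge and $-1$ if not. All other vectors are $0$ there. Then $\|\mathbf x_v\|^2=n-1$ and $\langle\mathbf x_u,\mathbf x_v\rangle=\pm1$, so the squared distance is $2n-4$ for edges and $2n$ for non-edges.

For $|C|\le K$ it follows that $R(C)\ge(n-K)\sqrt{2n-4}$, with equality exactly when $C$ is a dominating set of size $K$. Any smaller dominating set can be enlarged to size $K$. $\square$

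### 5.3 Greedy Selection Is Optimal in the Plane

For a monotone submodular function vanishing at $\emptyset$, $K$ greedy steps attain at least $1-1/e$ of the best value of a set of size $K$ [4]. By Theorem 3, this applies to $U$.

Maximum Coverage asks for at most $K$ of the sets $S_1,\dots,S_n\subseteq\{1,\dots,g\}$ with the largest union. Feige [17] proved that, unless P = NP, it has no polynomial-time $(1-1/e+\varepsilon)$-approximation for any fixed $\varepsilon>0$.

**Theorem 6.** *Let $D$ be the diameter of the feature vectors. Unless P = NP, the maximum of $U$ has no polynomial-time $(1-1/e+\varepsilon)$-approximation for any fixed $\varepsilon>0$, even with feature vectors in $\mathbb Q^2$.*

*Proof.* Take a Maximum Coverage instance, identify the plane with $\mathbb C$, and put

$$z=\frac{2n+\sqrt{-1}}{2n-\sqrt{-1}},\qquad X=\{\pm z^j:1\le j\le2n\}.$$

These points lie on the unit circle and have rational coordinates of polynomial bit length. The argument of $z$ is $\alpha=2\arctan\frac1{2n}<\frac1n$. Since $2n\alpha<\pi$, the $4n$ points are distinct and at least an angle $\alpha$ apart.

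For each element $i$, start a group $G_i$ with one tuple per point of $X$. For every $v$ with $i\in S_v$, change the feature vector $-z^{2v}$ to $-z^{2v-1}$. Each group keeps $4n$ tuples and contains every $z^{2v}$. It also contains $\pm z$, so $D=2$.

If $\mathbf x_c=z^{2v}$ with $i\in S_v$, then $-\mathbf x_c$ is missing from $G_i$, and the point of $G_i$ closest to $-\mathbf x_c$ is an angle $\alpha$ away. Hence $d_i(c)=2\cos(\alpha/2)$. In every other case the antipode is present and $d_i(c)=2$. Therefore

$$U(C)=4n\big(1-\cos(\alpha/2)\big)\,\Big|\bigcup_{v:\ z^{2v}\text{ occurs in }C}S_v\Big|.$$

The two objectives agree up to a positive factor, and solutions transfer in both directions without growing. Approximation ratios are thus preserved. $\square$

Theorem 6 concerns the utility $U$, to which the greedy guarantee applies. It does not give constant-factor hardness for the cost $R$.

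## 6 CONCLUSION

The main guarantees for group-based coresets follow from one triangle inequality, one marginal-gain formula, and the deletion of two antipodes per edge. The last step replaces the appeal to Euclidean $K$-medoids. Carried out on a circle, it also shows that the greedy ratio cannot be improved unless P = NP.
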